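# The Price of Sketching Where You Step: Low-Rank Optimizers with Exposed and Private Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers such as MoFaSGD read each stochastic gradient through a rank-$r$ sketch, and use one pair of subspaces both to sketch and to step. We determine what this design costs. We consider weight matrices with smaller dimension $d$, spectral-norm smoothness, gradients of rank at most $k$ with $2\le k\le r/4$, and unbiased bounded-variance noise whose law may depend on past weights. For large $d$, small $\epsilon$, and iterates within distance about $(\epsilon/L)\sqrt{d/k}$ of the start, optimizers whose weights reveal their sketch need $\tilde\Theta\big((kd/r)L\Delta\sigma^2/\epsilon^4\big)$ queries to reach a gradient of nuclear norm $\epsilon$. Unlimited memory does not help. Keeping the sketch private removes the factor $d/r$: an optimizer that stores $O((m+n)r)$ numbers needs only $\tilde O(kL\Delta\sigma^2/\epsilon^4)$ queries, with no spectral gap. In the same regime, this is optimal up to logarithms even with full gradients. MoFaSGD itself fails under simpler noise. For every momentum parameter close enough to one and every small step size, independent additive noise can trap it on a convex quadratic for a time exponential in the width, and the trap survives small perturbations.

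## 1 Introduction

Subspace optimizers save memory by exploiting low-rank structure in gradients. GaLore [2] finds its subspace by periodic singular value decompositions of a full gradient. Mahdavinia and Mahdavi [1] asked whether an online update could replace these decompositions while retaining the convergence rate of a full-size optimizer. Their method, MoFaSGD, keeps a rank-$r$ momentum with singular vectors $U,V$. It reads the next gradient $G$ only through $U^\top G$ and $GV$, and it steps along $UV^\top$.

**Challenges in Online Subspace Tracking.** A newly important gradient direction is almost orthogonal to the tracked subspaces. Its overlap with a random rank-$r$ sketch is about $\sqrt{r/d}$. Online updates act like a power iteration, so one expects them to amplify this overlap in $O(\log d)$ rounds. But a small overlap is also cheap to hide. If the weights reveal the sketch, unbiased noise can erase that overlap on almost every query while using very little variance.

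#### Contributions

We call an optimizer *exposed* if its sketch can be read from its weight history. We answer three questions.

- **(Q1) Can an exposed optimizer have a dimension-free rate when gradients are low rank?** Not when the noise law may depend on past weights. In high dimension and with bounded iterates, it loses a factor $d/r$, and this is tight up to logarithms (Theorems 1 and 2).
- **(Q2) Is the loss caused by sketching or by limited memory?** No. A private sketch with LoRA-level memory matches, up to logarithms, the best rate available with full gradients in that regime (Theorem 2 and Corollary 3).
- **(Q3) Does a long momentum window make MoFaSGD reliable under ordinary noise?** No. Independent noise along the gradient's own direction can repel the tracked subspace from that direction, however close $\beta$ is to one (Theorem 4).

We also show that the convergence theorem of [1] is false as stated (Remark 5).

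## 2 Related Work

**Subspace Optimization.** He et al. [3] showed that GaLore can fail when noise dominates the top singular vectors of a sample. They restored convergence with random subspaces, at a cost polynomial in $d/r$. Recent low-memory versions of Muon [4] add a residual-gradient correction [5] or combine principal and random subspaces [6]. Luo et al. [7] analyze Oja updates for low-rank training through dynamic regret.

**Lower Bounds.** We use the chain constructions of Carmon et al. [8], together with the Bernoulli oracle and smooth gating of Arjevani et al. [9]. For nuclear-norm stationarity with full gradients, a factor $\min(m,n)$ is necessary and is attained by Muon [10, 11]. Our factor $k$ is the counterpart of that factor. The additional factor $d/r$ is new.

**Noisy Power Methods and Adaptivity.** Our algorithm uses randomized subspace iteration [12]. Analyses with adversarial errors require accuracy polynomial in the dimension [13, 14], and Lemma A.3 below is a Ky Fan version of that argument. Gap-free guarantees are also known for stochastic streams [15, 16]. Lemma A.2 handles arbitrary errors that are independent of the starting sketch. In streaming algorithms, linear sketches are known to be vulnerable to adaptive inputs [17], and unrevealed copies are a known defense [18].

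**Stabilization by Noise.** Multiplicative noise can stabilize an unstable equilibrium, including saddles and maxima for SGD [19, 20]. Theorem 4 finds this effect inside the optimizer state, although the gradient noise is additive and the loss is convex.

**Positioning.** To our knowledge, no earlier result separates the oracle complexity of exposed and private gradient sketches.

## 3 Preliminaries

**Notation and Conventions.** Weights lie in $\mathbb R^{m\times n}$, with $d=\min(m,n)$ and $k\le r\le d$. Singular values are $s_1\ge s_2\ge\cdots$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. The Ky Fan norm $\|A\|_{(k)}=\sum_{i\le k}s_i(A)$ equals $\|A\|_*$ when $A$ has rank at most $k$. The letters $c,C$ denote positive absolute constants.

### Sketching Optimizers

At query $t\ge1$, a *rank-$r$ sketching optimizer* chooses weights $W_t$ and matrices $U_t,V_t$ with at most $r$ orthonormal columns. A stochastic gradient $G_t$ is drawn at $W_t$. The optimizer receives $U_t^\top G_t$ and $G_tV_t$, or equivalently

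$$P_t(G_t)=G_t-(I-U_tU_t^\top)G_t(I-V_tV_t^\top).$$

It may see the initial sample $G_0$ in full. Its memory, computation and randomness are unrestricted, and it outputs one of its iterates.

The optimizer is **exposed** if the ranges of $U_t$ and $V_t$ are a fixed function of $W_0,\dots,W_t$.

### Tangent-Space Momentum

Up to the scale of $M_0$, MoFaSGD is the iteration

$$M_0=\operatorname{SVD}_r(G_0),\qquad M_t=\operatorname{SVD}_r\big(\beta M_{t-1}+P_t(G_t)\big),\qquad W_{t+1}=W_t-\eta U_{t+1}V_{t+1}^\top,\tag{1}$$

where $U_{t+1},V_{t+1}$ are the singular vectors of $M_t$. It is exposed, because its sketch consists of the column and row spaces of $W_t-W_{t-1}$. It remains exposed under any other rule for choosing the factors, including randomized rules.

## 4 Exposed and Private Subspaces

### 4.1 The Private Probe Algorithm

Algorithm 1 does not let a subspace influence the weights until the search that produced it is complete. Assume $n=d$, transposing if necessary.

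> **Algorithm 1.** Parameters: step size $\eta$, ranks $k\le r$, batch size $B$, depth $q$, rounds $N$.
>
> In each round, at the current weights $W$:
> 1. Draw a uniformly random $Q_0\in\mathbb R^{n\times r}$ with orthonormal columns.
> 2. For $j=1,\dots,q$, let $Y_j$ be the average of $GQ_{j-1}$ (odd $j$) or $G^\top Q_{j-1}$ (even $j$) over $B$ fresh samples. Compute a thin QR factorization $Y_j=Q_jR_j$.
> 3. Select the $j$ with largest $\|Y_j\|_{(k)}$, and let $\hat U,\hat V$ hold its top $k$ singular vectors. Set $D=\hat U(Q_{j-1}\hat V)^\top$, transposed if $j$ is even.
> 4. Set $W\leftarrow W-\eta D$.
>
> Output the starting point $\hat W$ of a uniformly random round.

Only the current sketch and the best one so far are stored, which takes $O((m+n)r)$ numbers. Step 2 uses the low-rank gradient accumulation of [1].

The **exposed version** precedes each query by an arbitrarily short rank-$r$ step and its reversal. The row space (odd $j$) or column space (even $j$) of that step is the range of $Q_{j-1}$. It always sketches with the spaces of its last step and discards the unneeded answers. This multiplies the query count by at most three.

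### 4.2 Convergence and Theoretical Analysis

#### Definitions and Assumptions

**Assumption 1.** The loss satisfies $\|\nabla\mathcal L(W)-\nabla\mathcal L(W')\|_*\le L\|W-W'\|_2$ and $\mathcal L(W_0)-\inf\mathcal L\le\Delta$.

**Assumption 2.** Given the past, $G_t$ is drawn from a law determined by $W_0,\dots,W_t$. Under this law, $\mathbb EG_t=\nabla\mathcal L(W_t)$ and $\mathbb E\|G_t-\nabla\mathcal L(W_t)\|_*^2\le\sigma^2$.

The smoothness condition is that of [1]. Assumption 2 replaces their first-moment bound by a second-moment bound, and allows dependence on earlier weights. We call the noise *memoryless* if its law depends on $W_t$ alone for $t\ge1$.

#### Proof Outline

The lower bound uses a chain of hidden rank-one directions. The oracle withholds only the part of the next direction that falls inside the sketch. That part has squared norm about $r/d$, so it can be withheld $d/r$ times longer than a full gradient.

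For the upper bound, we count the directions that a product of perturbed matrices expands at each rate. Integrating over rates gives a Ky Fan inequality with no spectral gap. When the errors are independent of $Q_0$, the small initial overlap enters only through its $q$-th root.

#### Results

Set

$$\Lambda=\log(d\sigma/\epsilon),\qquad R=c\,\frac{\epsilon}{L}\sqrt{\frac{d}{k\Lambda}} .$$

An optimizer is *$R$-bounded* if it always keeps $\|W_t-W_0\|_F\le R$.

**Theorem 1 (Exposed sketches).** *Let $2\le k\le r\le d$, $\sigma\ge C\epsilon$, $L\Delta\ge C\epsilon^2$ and $d/k\ge C(L\Delta/\epsilon^2+\Lambda)$. For every exposed, $R$-bounded, rank-$r$ sketching optimizer, there is a problem satisfying Assumptions 1 and 2 with the following properties. Every gradient has rank at most $k$, and with probability at least $3/4$,*

$$\|\nabla\mathcal L(W_t)\|_*\ge2\epsilon\qquad\text{for all }t\le\frac c\Lambda\cdot\frac{kd}{r}\cdot\frac{L\Delta\sigma^2}{\epsilon^4}.$$

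*For $t\ge1$, the noise law depends only on $W_t$ and the ranges of $U_t,V_t$.*

For methods that sketch along their last step, this noise depends only on $W_t$ and $W_{t-1}$. For adapter methods that keep $W_t-W_0$ at rank exactly $r$ and sketch with its column and row spaces, it is memoryless.

**Theorem 2 (Upper bounds).** *Let Assumptions 1 and 2 hold, with $\epsilon\le\min(\sigma,\sqrt{L\Delta})$ and no condition on the rank of the gradients. With suitable parameters, $\mathbb E\|\nabla\mathcal L(\hat W)\|_{(k)}\le\epsilon$ is attained*

1. *by Algorithm 1 with $O\big(k\,L\Delta\sigma^2\epsilon^{-4}\log^4(2d)\big)$ queries;*
2. *by its exposed version, if $r\ge4k$, with $O\big((kd/r)\,L\Delta\sigma^2\epsilon^{-4}\log^6(2d)\big)$ queries.*

*Both keep $\|W_t-W_0\|_F\le C\sqrt k\,(\Delta/\epsilon)\log(2d)$. Both need the variance bound only in Frobenius norm.*

**Corollary 3.** *Let $2\le k\le r/4$, $\sigma\ge C\epsilon$, $L\Delta\ge C\epsilon^2$ and $d\ge Ck^2(L\Delta/\epsilon^2)^2\Lambda^3$. Consider problems satisfying Assumptions 1 and 2 whose gradients have rank at most $k$. Among $R$-bounded optimizers, the minimax number of queries needed for $\mathbb E\|\nabla\mathcal L(\hat W)\|_*\le\epsilon$ is as follows, up to powers of $\Lambda$.*

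| Access to gradients | Queries |
|---|---|
| Full gradients | $k\cdot L\Delta\sigma^2/\epsilon^4$ |
| Rank-$r$ sketches | $k\cdot L\Delta\sigma^2/\epsilon^4$ |
| Exposed rank-$r$ sketches | $(d/r)\cdot k\cdot L\Delta\sigma^2/\epsilon^4$ |

*Proof.* The condition on $d$ makes both algorithms $R$-bounded. A full-gradient optimizer is an exposed optimizer with a fixed sketch of rank $d$. Apply Theorem 1 with ranks $d$ and $r$. ∎

The next result uses noise that does not depend on the weights at all.

**Theorem 4 (A stable trap for MoFaSGD).** *Let $1-c\le\beta<1$, $T\ge2$, $m=r+1$, $n\ge C(r+\log T)$ and $u=\sigma/(2r)$. Take $\mathcal L(W)=\frac L2W_{mn}^2$, starting from $(W_0)_{mn}=u/(100L)$. There is additive noise, independent across queries and satisfying Assumption 2, for which the following holds for every $\eta\le u/L$.*

*Run (1) on $G_t+E_t$. The perturbations $E_t$ may depend on everything up to time $t$, subject to $\|E_t\|_2\le\zeta_tu$ for fixed numbers with $\sum_{t=0}^T\sqrt{\zeta_t}\le c$. Then, with probability at least $0.9$,*

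$$\|\nabla\mathcal L(W_t)\|_*\ge\frac{\sigma}{400r}\qquad\text{for all }t\le T.$$

The trap therefore tolerates an initial perturbation of constant relative size. It also tolerates persistent perturbations of relative size $\zeta$ for order $\zeta^{-1/2}$ steps. The noise is chosen according to $\beta$, but the error floor does not shrink as $\beta\to1$.

**Remark 5.** Theorem 4.5 of [1] claims convergence for $\beta\le1/3$ whenever $\operatorname{rank}G_0\le r$. Take $r=1$, $\sigma=0$, $W_0=0\in\mathbb R^{2\times2}$ and

$$\mathcal L(W)=\tfrac12(W_{11}-1)^2+\tfrac12(W_{22}-W_{11})^2 .$$

Then $G_0$ has rank one. Except for countably many $\eta$, the momentum remains a nonzero multiple of $e_1e_1^\top$. Hence $W_{22}=0$ forever, and $\|\nabla\mathcal L\|_*=|2W_{11}-1|+|W_{11}|\ge1/2$. This contradicts the claim.

## 5 Conclusion

Under history-dependent noise, and in the regime of Corollary 3, rank-$r$ sketches and LoRA-level memory cost only logarithms. Letting the weights reveal the sketch costs a further factor $d/r$.

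**Limitations and Future Directions.** These are worst-case results, and they do not contradict the experiments of [1]. Theorem 1 assumes bounded iterates. For the full class of exposed optimizers it also needs history dependence: under memoryless noise, the exposed version of Algorithm 1 uses samples with the same law as the private version. Theorem 4 needs no history dependence, but it concerns only iteration (1). The exact logarithmic factors and the case $k>r$ are not settled here.

## A Proofs and Technical Details

### A.1 Mathematical Tools and Notation

We use the following standard facts [21, 22].

**(F1)** For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the bounds $s_1\le\sqrt b+\sqrt a+t$ and $s_a\ge\sqrt b-\sqrt a-t$ fails with probability at most $e^{-t^2/2}$. If $a=b$, then $\Pr(s_a\le t/\sqrt a)\le Ct$.

Let $V\in\mathbb R^{d\times k}$ be a fixed orthonormal frame, and let $Q_0\in\mathbb R^{d\times r}$ be a uniform one. Writing $Q_0=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ Gaussian gives $s_k(V^\top Q_0)\ge s_k(V^\top\Omega)/\|\Omega\|_2$. Hence $s_k(V^\top Q_0)\ge c/d$ with probability at least $1/2$. If $r\ge4k$, it is at least $\gamma:=c\sqrt{r/d}$ with probability at least $1/10$.

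**(F2)** If $v$ is uniform on the unit sphere of a subspace of dimension at least $n_0/2$, then for fixed $Z$,

$$\Pr\big(|Zv|^2>t\|Z\|_F^2/n_0\big)\le2e^{-ct}.$$

**(F3)** Horn's log-majorization and the AM–GM inequality give

$$\sum_{i\le k}s_i(R_q\cdots R_1)^{1/q}\le\sum_{i\le k}\prod_js_i(R_j)^{1/q}\le\max_j\|R_j\|_{(k)}.$$

Finally, write $n_A(s)=\#\{i\le k:s_i(A)\ge s\}$. Then

$$\int_0^\infty n_A(s)\,ds=\|A\|_{(k)},\qquad\int_0^\infty\min(k,a^2/s^2)\,ds=2a\sqrt k.\tag{2}$$

### A.2 Proof of Theorem 1

A two-sided sketch forces us to hide both factors of each new direction. A direct chain in such directions can have spectral smoothness growing with its length. We avoid this by recording completed progress in a single row.

#### The chain

Fix smooth functions with the following properties. The first four take values in $[0,1]$.

- $\kappa(x)=0$ for $|x|\le1/2$, and $\kappa(x)=1$ for $|x|\ge1$.
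- $\Gamma(y)=0$ for $|y|\le1$, and $\Gamma(y)=1$ for $|y|\ge2$.
- $\alpha(y)=0$ for $|y|\le2$, and $\alpha(y)=1$ for $|y|\ge3$.
- $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$.
- $\varphi$ is nondecreasing and vanishes on $[-1/2,1/2]$. Its derivative has compact support and equals $1$ for $1\le|y|\le3$.

For $x,y\in\mathbb R^K$, with $\alpha(y_0):=1$, define

$$w_j(y)=\alpha(y_{j-1})\,\chi\Big(\sum_{l\ge j}\Gamma(y_l)^2\Big),$$

$$F_K(x,y)=-A\sum_{j\le K}\varphi(y_j)-\sum_{j\le K}w_j(y)\big(\sin x_j+\mu y_j\kappa(x_j)\big).$$

Here $\mu\le1/2$ is a positive constant with $\cos1-\mu\max|\kappa'|\ge1/2$, and $A$ is a large constant.

In $\mathbb R^{n_0}$, fix a unit vector $e$, unit vectors $a_j\perp e$, and orthonormal vectors $b_1,\dots,b_K$. For $W\in\mathbb R^{n_0\times n_0}$, set

$$x_j=a_j^\top Wb_j,\qquad y_j=e^\top Wb_j,\qquad h_K(W)=F_K(x,y).$$

Define $h_j$ in the same way from the first $j$ pairs, with $h_0=0$.

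**Lemma A.1.**

1. *The function $h_K$ satisfies Assumption 1 with smoothness $C_0$ and gap $CK$, where $C_0$ is absolute. Its gradients have rank at most two.*
2. *If $|y_K|<1$, then $\|\nabla h_K\|_2\ge\mu$.*
3. *If $j\le K$ and $|x_l|,|y_l|\le1/2$ for all $l\ge j$, then*
$$\nabla h_K-\nabla h_{j-1}=-\alpha(y_{j-1})\cos(x_j)\,a_jb_j^\top-\alpha'(y_{j-1})\sin(x_j)\,eb_{j-1}^\top,\tag{3}$$
*where the last term is absent for $j=1$.*

*Proof.* (1) Write $S_j=\sum_{l\ge j}\Gamma(y_l)^2$. The $j$-th term of the second sum vanishes with all its derivatives unless $S_j<1$ and either $j=1$ or $|y_{j-1}|>2$. This happens for at most one $j$, because $|y_{j-1}|>2$ forces $S_{j'}\ge1$ for all $j'<j$.

For that $j$, we have $|y_j|<2$ and $|\nabla S_j|\le C\sqrt{S_j}\le C$, and $\nabla^2S_j$ is diagonal and bounded. So this term has bounded value, gradient and Hessian as a function of $(x_j,y)$, independently of $K$ and $A$. The first sum has a bounded diagonal Hessian.

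A change $Z$ in $W$ changes $x_j$ by at most $\|Z\|_2$, and changes the whole vector $y$ by at most $\|Z\|_2$. Therefore $|\nabla^2h_K[Z,Z']|\le C_0\|Z\|_2\|Z'\|_2$, which gives the smoothness. Also $|F_K|\le CK$. The gradient is

$$\nabla h_K=e\Big(\sum_l\partial_{y_l}F_K\,b_l\Big)^\top+\partial_{x_j}F_K\,a_jb_j^\top,$$

which has rank at most two.

(2) By this formula, $\|\nabla h_K\|_2$ dominates the absolute value of every partial derivative of $F_K$. If some $|y_l|$ lies in $[1,3]$, then $|\partial_{y_l}F_K|\ge A-C\ge1$.

Otherwise, let $j$ be least with $|y_l|<1$ for all $l\ge j$. Then $w_j=1$ nearby. If $|x_j|\le1$, we get $|\partial_{x_j}F_K|\ge1/2$. If $|x_j|>1$, we get $-\partial_{y_j}F_K=A\varphi'(y_j)+\mu\ge\mu$.

(3) For $l\ge j$, the quantities $\varphi(y_l),\Gamma(y_l),\alpha(y_l),\kappa(x_l)$ vanish with their derivatives. The only remaining contribution is the gradient of $-\alpha(y_{j-1})\sin x_j$. ∎

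#### The loss and the oracle

Let $\ell=\lfloor k/2\rfloor$ and $n_0=\lfloor d/\ell\rfloor$, and suppose $2\le K\le n_0/2$. Start at $W_0=0$, and let $W^i$ be the $i$-th diagonal $n_0\times n_0$ block. Define

$$f(W)=\frac1\ell\sum_{i\le\ell}h^i_K(W^i).$$

Each block has its own independent uniform vectors $a_j$ and an independent uniform frame $(b_j)$. The function $f$ is $C_0$-smooth, has gap at most $CK$, and has gradients of rank at most $k$. Moreover, $\|\nabla f\|_*=\frac1\ell\sum_i\|\nabla h_K^i\|_*$.

Query $0$ is answered without noise. It reveals only the first pair of each block.

For a later query $(W,U,V)$, write $P$ for the tangent projection and $U^i,V^i$ for the rows of $U,V$ in block $i$. Let $j_i\le K+1$ be least such that $|x_l|,|y_l|\le1/2$ in block $i$ for all $l\ge j_i$. Set

$$H_i=P\big(\nabla h^i_K-\nabla h^i_{j_i-1}\big),\qquad\rho_i=\frac{\|U^i\|_F^2+\|V^i\|_F^2+1}{n_0}.$$

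If $j_i=K+1$, then $H_i=0$. For unit vectors $a,b$, we have $\|P(ab^\top)\|_*\le|U^\top a|+|V^\top b|$. Hence, for $j=j_i\le K$, equation (3) gives

$$\|H_i\|_*\le|U^\top a_j|+|V^\top b_j|+C|x_j|\le C.\tag{4}$$

Let $\tau$ be at least this last constant, and let $\Lambda'=C\log(d\tau)$. Define

$$\pi_i=\min\Big\{1,\ \tau^{-2}\max\big(C_1\Lambda'\rho_i,\ \|H_i\|_*^2\big)\Big\},$$

where $C_1$ is a large constant. The oracle draws a uniform block $I$ and $\xi\sim\mathrm{Bernoulli}(\pi_I)$, and returns

$$G=\nabla f-\frac1\ell\sum_iH_i+\frac{\xi}{\pi_I}H_I .$$

This is unbiased. Since $\|H_i\|_*^2/\pi_i\le\tau^2$, it satisfies $\mathbb E\|G-\nabla f\|_*^2\le4\tau^2$. Its law depends only on $W$ and the ranges of $U,V$. For an exposed optimizer, the law is therefore determined by the weight history.

The optimizer observes

$$P(G)=\frac1\ell\sum_iP\big(\nabla h^i_{j_i-1}\big)+\frac{\xi}{\pi_I}H_I.\tag{5}$$

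#### Bounding progress

Assume $\Lambda'\le n_0$ and $\|W_t\|_F^2\le n_0/(4\Lambda')$. We couple the real run to a simulated run with the same randomness.

The simulator keeps counters $J_i$, initially one. Pairs of index at most $J_i$ in block $i$ are *disclosed*. At each query it acts as follows.

- It computes $j_i$ as if all undisclosed coordinates were zero, so $j_i\le J_i+1$.
- If $j_i=J_i+1\le K$, it replaces $\pi_i$ by $\min(1,C_1\Lambda'\rho_i/\tau^2)$. If such a block is selected and $\xi=1$, it increases $J_i$ by one.
- It answers by (5), computing a nonzero $H_I$ from the right side of (3).

All of these actions use only disclosed pairs. Given the simulated history, each undisclosed $a_l$ and $b_l$ are therefore independent and uniform on spheres in subspaces of dimension at least $n_0/2$.

By (F2) and a union bound, with probability at least $7/8$ the following hold for every undisclosed pair at every query up to $T\le d^2\tau^2$:

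$$|U^\top a_l|^2\le\frac{\Lambda'\|U^i\|_F^2}{n_0},\qquad|V^\top b_l|^2\le\frac{\Lambda'\|V^i\|_F^2}{n_0},\qquad|W^ib_l|^2\le\frac14,\qquad x_l^2\le\frac{\Lambda'}{4n_0}.$$

On this event, undisclosed coordinates satisfy $|x_l|,|y_l|\le1/2$. Also, (4) gives $\|H_i\|_*^2\le C_1\Lambda'\rho_i$ whenever $j_i=J_i+1$. By induction on the query, the two runs coincide.

The probability of a disclosure at any simulated query is at most

$$\frac{C_1\Lambda'}{\tau^2\ell}\sum_i\rho_i\le\frac{C_1\Lambda'(2r+\ell)}{\tau^2\ell n_0}\le\frac{C\Lambda'r}{\tau^2d}.$$

Take $T=\lfloor c\,\ell Kd\tau^2/(r\Lambda')\rfloor$, which is at most $d^2\tau^2$. By Markov's inequality, with probability at least $7/8$ there are fewer than $\ell(K-1)/2$ disclosures. At least half the blocks then have $J_i<K$.

Both events hold with probability at least $3/4$. Lemma A.1(2) then gives $\|\nabla f(W_t)\|_*\ge\mu/2$ for all $t\le T$. By averaging, some fixed choice of the hidden vectors has the same property.

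#### Rescaling

Set

$$\mathcal L(W)=\frac{L\lambda^2}{C_0}f\Big(\frac{W-W_0}{\lambda}\Big),\qquad\lambda=\frac{4C_0\epsilon}{\mu L},\qquad K=\Big\lfloor\frac{cL\Delta}{\epsilon^2}\Big\rfloor,\qquad\tau=\frac{\mu\sigma}{8\epsilon}.$$

Gradients are multiplied by $4\epsilon/\mu$. Assumptions 1 and 2 hold, and the bound $\mu/2$ becomes $2\epsilon$. The hypotheses of the theorem give the conditions imposed on $K$, $\tau$, $\Lambda'$ and the iterates. Substituting into $T$ completes the proof. ∎

### A.3 Proof of Theorem 2

Fix a round and let $A=\nabla\mathcal L(W)$. Write $A^{(j)}=A$ for odd $j$ and $A^{(j)}=A^\top$ for even $j$. Then $Y_j=A_jQ_{j-1}$, where $A_j=A^{(j)}+E_j$ is the full minibatch average. The algorithm never forms this matrix. Put

$$\delta^2=\sum_{j\le q}\|E_j\|_F^2,\qquad Y_{\max}=\max_j\|Y_j\|_{(k)},\qquad q=\lceil C\log(2d)\rceil.$$

**Lemma A.2 (Errors independent of the sketch).** *For fixed $E_1,\dots,E_q$, with probability at least $1/2$ over $Q_0$,*

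$$\|A\|_{(k)}\le4Y_{\max}+32q\sqrt k\,\delta .$$

*Proof.* Fix $s>0$. Expand a nonzero vector $x$ in a full singular basis of $A$ on the appropriate side, padding the singular values with zeros. Define

$$g(x)^2=\frac{\sum_i\min(s,s_i(A))^2x_i^2}{\sum_ix_i^2}.$$

This function has three properties.

- We have $|A^{(j)}x|\ge g(x)|x|$.
- If $g(x)>0$, then $g(A^{(j)}x)\ge g(x)$. Multiplication reweights the average by $s_i(A)^2$, so this is Chebyshev's association inequality.
- For $|z|<|y|$, we have $g(y+z)\ge g(y)-2s|z|/|y|$, because $g$ is $s$-Lipschitz on the unit sphere.

Take $x_0$ in the span of the top $n_A(s)$ right singular vectors, and let $x_j=A_jx_{j-1}$. Require each $x_{j-1}$ to be orthogonal to the right singular vectors of $E_j$ with singular value above $s/(16q)$. These are at most $(16q\delta/s)^2$ linear conditions on $x_0$.

For a nonzero $x_0$ meeting them, $g(x_0)=s$. While $g(x_{j-1})\ge3s/4$, the three properties give

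$$g(x_j)\ge g(x_{j-1})-\frac{s}{6q},\qquad|x_j|\ge\frac s2|x_{j-1}|.$$

The total decrease in $g$ is at most $s/6$, so these bounds hold for all $q$ steps. By the minimax principle, $Z=A_q\cdots A_1$ satisfies

$$n_Z\big((s/2)^q\big)\ge n_A(s)-\min\{k,(16q\delta/s)^2\}.$$

Integrating over $s$ and using (2) gives

$$2\sum_{i\le k}s_i(Z)^{1/q}\ge\|A\|_{(k)}-32q\sqrt k\,\delta.\tag{6}$$

Let $V$ hold the top $k$ right singular vectors of $Z$. It does not depend on $Q_0$. By (F1), with probability at least $1/2$, every $i\le k$ satisfies

$$s_i(ZQ_0)\ge s_i(Z)\,s_k(V^\top Q_0)\ge2^{-q}s_i(Z).$$

Now $ZQ_0=Q_qR_q\cdots R_1$, and $R_j$ has the same singular values as $Y_j$. By (F3), the left side of (6) is at most $4Y_{\max}$. ∎

**Lemma A.3 (Arbitrary errors).** *Let $r\ge4k$. With probability at least $1/10$ over $Q_0$, all choices of $E_1,\dots,E_q$ satisfy*

$$\|A\|_{(k)}\le4qY_{\max}+4\sqrt k\,\delta/\gamma .$$

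*Proof.* Let $V$ hold the top $k$ right singular vectors of $A$. Work on the event $s_k(V^\top Q_0)\ge\gamma$ from (F1).

Fix $s>0$, and let $\Pi$ project onto the top $n_A(s)$ singular vectors on the appropriate side. The vectors $x_0=Q_0Q_0^\top v$ with $v\in\operatorname{range}\Pi$ form a space of dimension $n_A(s)$. For unit $v$,

$$|\Pi x_0|\ge\langle v,x_0\rangle=|x_0|^2\ge\gamma|x_0|.$$

Let $x_j=A_jx_{j-1}$, which lies in the range of $Q_j$. Impose two sets of linear conditions:

- $Q_{j-1}^\top x_{j-1}$ is orthogonal to the right singular vectors of $Y_j$ with value above $s/4$;
- $x_{j-1}$ is orthogonal to the right singular vectors of $E_j$ with value above $\gamma s/2$.

If a nonzero $x_0$ met all of them, induction would give $|x_j|\le\frac s4|x_{j-1}|$ and $|\Pi x_j|\ge\frac s2|\Pi x_{j-1}|>0$. Then $|\Pi x_q|/|x_q|\ge2^q\gamma>1$, which is impossible.

There are thus at least $n_A(s)$ conditions. Since $n_A(s)\le k$,

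$$n_A(s)\le\sum_jn_{Y_j}(s/4)+\min\{k,(2\delta/(\gamma s))^2\}.$$

Integrate and use (2). ∎

*Proof of Theorem 2.* Condition on the start of a round. In both versions, the noise terms are martingale differences, so $\mathbb E\delta\le\sigma\sqrt{q/B}$. The selected direction has $\|D\|_2=1$ and $\|D\|_F=\sqrt k$. Its inner product with the selected minibatch gradient is $Y_{\max}$. Hence

$$\langle A,D\rangle\ge Y_{\max}-\sqrt k\,\delta .$$

In Algorithm 1 the weights are constant during the round. By Assumption 2, the samples of that round are independent of $Q_0$, so Lemma A.2 applies. For the exposed version we use Lemma A.3. Since $Y_{\max}\ge0$, both give $\mathbb E\langle A,D\rangle\ge a\|A\|_{(k)}-b$, with respectively

$$(a,b)=\Big(\frac18,\ 5q^{3/2}\sigma\sqrt{\frac kB}\Big),\qquad(a,b)=\Big(\frac1{40q},\ \frac{2\sigma}{\gamma}\sqrt{\frac{kq}{B}}\Big).$$

Assumption 1 gives $\mathcal L(W-\eta D)\le\mathcal L(W)-\eta\langle A,D\rangle+L\eta^2/2$. Summing over rounds,

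$$\mathbb E\|\nabla\mathcal L(\hat W)\|_{(k)}\le\frac1a\Big(\frac{\Delta}{\eta N}+\frac{L\eta}2+b\Big).$$

Choose $\eta=a\epsilon/(2L)$ and $N=\lceil4L\Delta/(a\epsilon)^2\rceil$. Choose $B=\lceil Ckq^3\sigma^2/\epsilon^2\rceil$ in the first case and $B=\lceil C(kd/r)q^3\sigma^2/\epsilon^2\rceil$ in the second. Then $b\le a\epsilon/4$, and the right side is at most $\epsilon$.

The number of queries is $O(NqB)$. The total displacement is at most $N\eta\sqrt k$, apart from the arbitrarily short probing steps. ∎

### A.4 Proof of Theorem 4

Measure gradients in units of $u$, so that $L\eta\le1$. Let $\bar g_t=L(W_t)_{mn}$, so that $\bar g_0=0.01$.

#### The noise

Let $N_t\in\mathbb R^{r\times(n-1)}$ have independent $\mathcal N(0,\frac1{n-1})$ entries. Let $\xi_t$ be independent uniform signs, and put $\nu=\sqrt{1-\beta^2}$. Define

$$G_0=\begin{pmatrix}N_0&0\\0&\bar g_0\end{pmatrix},\qquad G_t=\begin{pmatrix}\nu N_t&0\\0&\bar g_t+\xi_t\end{pmatrix}\quad(t\ge1).$$

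Since $\mathbb E\|N_t\|_*^2\le r\,\mathbb E\|N_t\|_F^2=r^2$, the noise level is at most $r+1\le2r$, as required. If $G_0$ is passed through the momentum update a second time, as in the pseudocode of [1], divide its first block by $1+\beta$.

Fix a small absolute constant $\theta$, and require $1-\beta\le\theta^2/8$. The process $\bar X_0=N_0$, $\bar X_t=\beta\bar X_{t-1}+\nu N_t$ is stationary. By (F1) and the choice of $n$, with probability at least $0.95$ the following hold for all $t\le T$:

- the singular values of $\bar X_t$ lie in $[1-\theta/2,1+\theta/2]$;
- $\|\nu N_t\|_2\le\theta$.

We condition on a sequence $(N_t)$ with these properties.

#### One update

Write the momentum as

$$M=\begin{pmatrix}I\\p^\top\end{pmatrix}F,\qquad F=(X\ \ y),\qquad p,y\in\mathbb R^r,\qquad z=|p|+|y|.$$

Suppose that $X$ has singular values in $[1-\theta,1+\theta]$, that $z,\zeta\le\theta$, and that $g=\bar g+\xi$ satisfies $|g|\le2$. All error terms below are in spectral norm, with absolute constants.

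The left null space of $M$ is spanned by $v=(-p^\top,1)^\top$. The projector onto its row space is $\Pi=F^\top(FF^\top)^{-1}F$. Since $FF^\top=I+O(\theta)$,

$$e_n^\top\Pi=y^\top F+O(\theta z),\qquad v^\top G=ge_n^\top+O(\theta z).$$

Substituting into $P(G)=G-vv^\top G(I-\Pi)/|v|^2$ gives

$$P(G)=\begin{pmatrix}(\nu N\ \ \ gp)\\ g\,y^\top F\end{pmatrix}+O(\theta z).$$

Put $\tilde F=(\beta X+\nu N\ \ \ y+gp)$, so that $\tilde F=F+O(\theta)$. Then

$$\beta M+P(G+E)=\begin{pmatrix}I\\(p+gy)^\top\end{pmatrix}\tilde F+O(\theta z+\zeta).$$

The main term has rank $r$, so truncation changes this matrix by $O(\theta z+\zeta)$. The first $r$ rows of the result have singular values $1+O(\theta)$. The new momentum therefore has the same form, with

$$X'=\beta X+\nu N+O(\theta z+\zeta),\qquad p'\pm y'=(1\pm g)(p\pm y)+O(\theta z+\zeta).\tag{7}$$

#### Contraction

Let $\Psi=|p+y|^{1/2}+|p-y|^{1/2}$, which is comparable to $\sqrt z$. If $|\bar g|\le0.02$, then

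$$\mathbb E_\xi|1\pm g|^{1/2}\le\tfrac12\big(\sqrt{2.02}+\sqrt{0.02}\big)<0.8 .$$

For $\theta$ small enough, (7) and subadditivity of the square root yield

$$\mathbb E_\xi\Psi'\le0.9\,\Psi+C\sqrt\zeta.\tag{8}$$

The matrix $G_0$ has a constant gap after its $r$-th singular value. Standard perturbation theory [22] gives $z_0+\|X_0-\bar X_0\|_2\le C\zeta_0$.

Let $t_*$ be the first time at which $\sum_{j\le t}\Psi_j$ exceeds a sufficiently small constant $\theta'$. For $t<t_*$ with $t\le T$, induction using (7) gives $z_t\le\theta$ and

$$\|X_t-\bar X_t\|_2\le C\sum_{j\le t}(z_j+\zeta_j)\le\theta/2 .$$

The $(m,n)$ entry of the step direction is at most $|U^\top e_m|\,|V^\top e_n|\le Cz^2$ in absolute value. Hence, for the same $t$,

$$|\bar g_{t+1}-\bar g_0|\le C\sum_{j\le t}z_j^2\le0.005 .$$

Thus (8) applies to every update up to and including time $\min(t_*,T)$. Summing it gives

$$\mathbb E\sum_{t\le\min(t_*,T)}\Psi_t\le C\sum_{t\le T}\sqrt{\zeta_t}.$$

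If the constant $c$ in the theorem is small enough, Markov's inequality gives $\Pr(t_*\le T)\le0.05$. With overall probability at least $0.9$, we therefore have $\bar g_t\ge0.005$ for all $t\le T$. In the original units, this bound is $u/200=\sigma/(400r)$. ∎
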